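# ACCURATE THRESHOLDS FOR THE MAXIMAL DIAGONAL ENTRY AND THE LARGEST CORRELATION COEFFICIENT: A SHORT PROOF BY CHANGE OF VARIABLES

Claude

*Autonomous unpublished manuscript*

The maximum of $p$ independent sample variances, each with $n$ degrees of freedom, is poorly calibrated by a Gaussian threshold unless $n$ is very large. Birnbaum and Nadler gave a corrected threshold, together with a theorem on its false alarm probability. We give a short, elementary proof of this theorem. The standardized cube root of a $\chi^2_n$ variable has a density proportional to a Gaussian density times a weight between $1-v^4/n$ and $1$, and the corrected threshold is, up to a small remainder, the cubic that undoes this transformation. The proof needs no estimate of the Gamma function and solves no transcendental equation. It also gives a smaller error and removes the upper bound on the sample size. As a side result, the same comparison yields their formula for the largest Gaussian correlation coefficient, and shows how far into the tail that formula is uniform.

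*AMS subject classifications:* Primary 60F05; secondary 62E17.

## 1. Introduction

A common way to detect sparse structure in high dimensional data is to flag unusually large sample variances or sample correlations. Controlling the false alarm rate then requires the null distribution of a maximum. For the largest correlation, Jiang [6] proved a Gumbel limit. For row maxima of triangular arrays of sums, Gumbel limits were obtained by Anderson, Coles and Hüsler [1]. Bose, Dasgupta and Maulik [3] treated gamma arrays, which include Gaussian sample variances. In the regime relevant here their centering is the root of an implicit equation.

Birnbaum and Nadler [2] showed that at practical sample sizes the usual thresholds can be far from their nominal level, and derived explicit corrections. Their main theorem, Theorem 2.1 of [2], concerns the largest sample variance. Its proof first establishes two-sided $\chi^2_n$ tail bounds, which rest on two-sided bounds for the Gamma function. It then solves a transcendental equation asymptotically, perturbs the solution, and traces the errors back through these steps. One could instead start from Cramér's large deviation expansion [9, Chapter VIII] or from Wallace's bounds on normal deviates [10], but the tail analysis would then be contained in the quoted result.

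In this paper we compare the sample variance with a Gaussian variable directly, after a change of variables. Neither tail probability has to be evaluated, since only their ratio matters. The normalizing constant of the $\chi^2_n$ density is not needed either: the fourth moment of a Gaussian takes the place of Stirling's formula. Beyond calculus, the proof uses only the classical bounds on the Gaussian Mills ratio.

The changes of variables are not new. The cube root is due to Wilson and Hilferty [11]. The form used here comes from the gamma generator of Marsaglia and Tsang [7]: our weight is their acceptance probability, and its quartic lower bound is a version of their squeeze. For correlations we use Wallace's transformation of Student's distribution [10], followed by the inclusion–exclusion argument of Moran [8] and [2]. Our contribution is the observation that a quartic squeeze already controls relative tail errors well enough to prove both theorems of [2].

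Section 2 states the results. The two theorems are proved in Sections 3 and 4, and the supporting calculations are in the appendix. Section 3 together with A.1 and A.2 is the entire proof of the main theorem.

## 2. Problem Setup and Main Results

Let $X$ be an $(n+1)\times p$ matrix of i.i.d. $N(0,1)$ entries, whose rows are the observations. Let $S$ be its unbiased sample covariance matrix and $R$ its sample correlation matrix. The statistics of interest are

$$Y_{np}=\max_{1\le i\le p}S_{ii},\qquad L_n=\max_{i<j}|R_{ij}|.$$

We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and $Q=1-\Phi$. The notation $a\ll b$ means $a/b\to0$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 2.1. Diagonal Thresholding

The entries $S_{ii}$ are i.i.d. $\chi^2_n/n$. For a false alarm rate $\alpha\in(0,1)$ put $\lambda=|\ln(1-\alpha)|$. Let $z(p,\alpha)$ be the Gaussian threshold, that is, the solution of

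$$\Phi(z)^p=1-\alpha. \tag{1}$$

The corrected threshold of [2] is $t_n(z(p,\alpha))$, where

$$t_n(z)=1+\sqrt{\frac2n}\;z\left(1+\frac13\sqrt{\frac2n}\,\frac{z^3}{1+z^2}\right). \tag{2}$$

Theorem 2.1 of [2] asserts that, for fixed $\alpha$ and $(\ln p)^{3/2}\ll\sqrt n\ll(\ln p)^{5/2}/\ln\ln p$,

$$\Pr[Y_{np}<t_n(z(p,\alpha))]=(1-\alpha)\left(1+O\Big(\frac{\lambda}{\ln p}\Big)+O\Big(\frac{\lambda^2}{p}\Big)\right). \tag{3}$$

We prove the following stronger statement.

**THEOREM 2.1.** *There is an absolute constant $c_0>0$ with the following property. If $z=z(p,\alpha)$ satisfies $z\ge2$ and $z^4\le c_0n$, then*

$$\Pr[Y_{np}<t_n(z)]=(1-\alpha)^{1+O(\delta)},\qquad \delta=\frac{z^4}{n}+\frac1{z\sqrt n}. \tag{4}$$

*In particular, if $p\to\infty$ and $(\ln p)^{3/2}\ll\sqrt n$, then uniformly for $1/p\le\alpha\le1-1/p$,*

$$\Pr[Y_{np}<t_n(z(p,\alpha))]=(1-\alpha)\left(1+o\Big(\frac{\lambda}{\ln p}\Big)\right). \tag{5}$$

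*Hence Eq. (3) holds, with no upper bound on $n$.*

The definition of $z(p,\alpha)$ calls for a comment. In [2] the Gaussian threshold is described through its expansion $z(p,\alpha)^2=z_*^2+O(\ln\ln p/\ln p)$, where

$$z_*^2=2\ln p-\ln\ln p-\ln4\pi-2\ln\lambda,\qquad z_*>0.$$

The next proposition, which is not needed for Theorem 2.1, identifies the approximations to $z(p,\alpha)$ that may be used in Eq. (3).

**PROPOSITION 2.1.** *Let $p\to\infty$ with $(\ln p)^{3/2}\ll\sqrt n$. For any $z\sim\sqrt{2\ln p}$,*

$$-\ln\Pr[Y_{np}<t_n(z)]=\frac{p\,\phi(z)}{z}\left(1+O\Big(\frac1{\ln p}\Big)\right). \tag{6}$$

*Thus, for fixed $\alpha$, such a $z$ can replace $z(p,\alpha)$ in Eq. (3) if and only if $p\phi(z)/z=\lambda(1+O(1/\ln p))$. The truncated value $z_*$ gives instead*

$$\Pr[Y_{np}<t_n(z_*)]=(1-\alpha)\left(1-(1+o(1))\frac{\lambda\ln\ln p}{4\ln p}\right). \tag{7}$$

So Eq. (3) holds for the Gaussian threshold itself, and also for the root of $p\phi(z)/z=\lambda$. It is false if the remainder in the expansion is set to zero. The term responsible for this is the one discarded just before Eq. (42) of [2].

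### 2.2. Largest Correlation Coefficient

Following [2], let $N=p(p-1)$ and

$$w=w(y)=2\ln N-\ln\ln N+\ln2+y,$$

$$\Lambda=\frac{e^{-y/2}}{\sqrt{8\pi}}\;e^{-w^2/(4(n-2))}\left(1-\frac{n-2}{nw}\right)\sqrt{\frac{2\ln N}{w}}. \tag{8}$$

Theorem 2.2 of [2] asserts that, as $p,n\to\infty$ with $p/n\to c$,

$$\Pr\left[L_n^2<\frac{w}{n-2}\right]=e^{-\Lambda}\left[1+O\Big(\frac1n+\frac1{\sqrt n(\ln p)^{3/2}}\Big)e^{-y/2}\right]+O(e^{-y}). \tag{9}$$

No range of $y$ is specified there. The result below covers every fixed $y$ and also lets $y$ grow.

**THEOREM 2.2.** *For $p\ge2$, $n\ge6$ and $2\le w\le\sqrt n$, there is a number $\mu\ge0$ such that*

$$\left|\Pr\left[L_n^2<\frac{w}{n-2}\right]-e^{-\mu}\right|\le\frac{\mu^2}{2},\qquad \mu=\Lambda\left(1+\frac3{w^2}+O\Big(\frac1{w^3}+\frac wn\Big)\right). \tag{10}$$

*In particular, if $p\to\infty$ and $n\ge(\ln p)^3$, as is eventually the case when $p/n\to c<\infty$, then Eq. (9) holds uniformly over all $y\le4\ln\ln p$ with $w(y)\ge1$. The constant $4$ cannot be increased.*

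## 3. Largest Diagonal Entry of the Sample Covariance Matrix

We use the classical Mills ratio bounds [5],

$$u\le\frac{\phi(u)}{Q(u)}\le u+\frac1u\qquad(u>0). \tag{11}$$

Call a random variable *$\epsilon$-Gaussian* if its density is proportional to $\phi(v)g(v)$, where

$$\max(0,\,1-\epsilon v^4)\le g(v)\le1\qquad\text{for all real }v.$$

The following two lemmas are proved in A.1 and A.2.

**LEMMA 3.1.** *If $U$ is $\epsilon$-Gaussian with $\epsilon\le1/6$, then for every $u\ge1$,*

$$\left|\frac{\Pr[U>u]}{Q(u)}-1\right|\le11\,\epsilon u^4.$$

**LEMMA 3.2.** *Let $n\ge2$, $W\sim\chi^2_n$ and $m=\frac n2-\frac13$. The variable $U$ defined by $W=2m\big(1+\frac{U}{3\sqrt m}\big)^3$ is $(1/n)$-Gaussian.*

*Proof of Theorem 2.1.* The hypotheses give $\delta\le c_0+\sqrt{c_0}$ and $n\ge16/c_0$. By the choice of $c_0$ we may therefore assume that $\delta$ is small and $n\ge6$.

Put $h=\sqrt{2/n}$ and $\rho=\sqrt{2m/n}=\sqrt{1-h^2/3}$. By Lemma 3.2, $S_{11}=T(U)$, where $U$ is $(1/n)$-Gaussian and $T(v)=\rho^2(1+hv/(3\rho))^3$ is increasing. Expanding the cube, and using $z^4/(1+z^2)=z^2-1+1/(1+z^2)$ in Eq. (2), we have

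$$\begin{aligned}
T(z)&=1+\rho hz+\frac{h^2}{3}(z^2-1)+\frac{h^3z^3}{27\rho},\\
t_n(z)&=1+hz+\frac{h^2}{3}(z^2-1)+\frac{h^2}{3(1+z^2)}.
\end{aligned}$$

Since $\rho=1+O(h^2)$, the two lines differ by $O(h^3z^3+h^2/z^2)=O(h\delta/z)$.

Let $u=T^{-1}(t_n(z))$, which is positive because $T(0)<1<t_n(z)$. As $T'\ge\rho h\ge h/2$ on $[0,\infty)$,

$$u=z+O(\delta/z).$$

In particular $|u-z|\le1$, so $u\ge1$. By Eq. (11), $|(\ln Q)'|\le z+2\le2z$ between $u$ and $z$, and hence $Q(u)=Q(z)e^{O(\delta)}$. Lemma 3.1 now gives

$$q:=\Pr[S_{11}>t_n(z)]=\Pr[U>u]=Q(z)(1+O(\delta)).$$

Both $q$ and $Q(z)$ are below $1/2$, and $Q(z)\le|\ln\Phi(z)|$. Therefore

$$\ln(1-q)=\ln\Phi(z)+O(\delta Q(z))=(1+O(\delta))\ln\Phi(z).$$

Since $\Pr[Y_{np}<t_n(z)]=(1-q)^p$ and $\Phi(z)^p=1-\alpha$, this proves Eq. (4).

Finally, if $1/p\le\alpha\le1-1/p$, then $1/p\le\lambda\le\ln p$ and $Q(z)=1-e^{-\lambda/p}\sim\lambda/p$. By Eq. (11), $z^2\sim2\ln(p/\lambda)$, which is of exact order $\ln p$. When $n\gg(\ln p)^3$, Eq. (4) thus applies with $\delta=o(1/\ln p)$. Then $\lambda\delta\to0$, and $(1-\alpha)^{O(\delta)}=1+O(\lambda\delta)$ gives Eq. (5). □

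## 4. Largest Correlation Coefficient

After centering and normalization, the columns of $X$ become independent vectors $V_1,\dots,V_p$, uniform on the unit sphere of an $n$-dimensional space, and $R_{ij}=\langle V_i,V_j\rangle$. Given $V_i$, the variables $R_{ij}$, $j\ne i$, are independent. Each is distributed as one coordinate of a uniform unit vector, with density proportional to $(1-r^2)^{(n-3)/2}$ on $(-1,1)$. This law does not depend on $V_i$, so the $N/2$ correlations are pairwise independent, as is well known [4, Lemma 4.1].

The counterpart of Lemma 3.2, proved in A.3, is as follows.

**LEMMA 4.1.** *Let $n\ge3$ and $\nu=n-\frac32$. Then $U=\operatorname{sgn}(R_{12})\sqrt{-\nu\ln(1-R_{12}^2)}$ is symmetric and $1/(48\nu^2)$-Gaussian.*

*Proof of Theorem 2.2.* Let $q=\Pr[R_{12}^2>w/(n-2)]$ and $\mu=Nq/2$. By pairwise independence and the Bonferroni inequalities, $\Pr[L_n^2<w/(n-2)]$ lies in $[1-\mu,\,1-\mu+\mu^2/2]$. So does $e^{-\mu}$, which proves the inequality in Eq. (10).

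To compute $\mu$, write $q=2\Pr[U>u]$, where, since $w^2\le n$,

$$u^2=-\nu\ln\Big(1-\frac w{n-2}\Big)=w+\frac{w^2}{2(n-2)}+O\Big(\frac wn\Big).$$

Note that $u^2\ge w$ and $u^2=w(1+O(w/n))$. Integration by parts gives $Q(u)=u^{-1}\phi(u)(1-u^{-2}+3u^{-4}+O(u^{-6}))$. By Lemmas 3.1 and 4.1,

$$\mu=\frac{N}{\sqrt{2\pi w}}\,e^{-w/2-w^2/(4(n-2))}\left(1-\frac1w+\frac3{w^2}+O\Big(\frac1{w^3}+\frac wn\Big)\right).$$

By the definition of $w(y)$, $\Lambda$ is the same expression with the last factor replaced by $1-1/w+2/(nw)$, which is at least $1/2$. Dividing completes the proof of Eq. (10).

Now let $p\to\infty$ with $n\ge(\ln p)^3$. If $y<0$ and $w\ge1$, then $\Lambda\ge0$, so the probability in Eq. (9) differs from $e^{-\Lambda}$ by at most $1\le e^{-y}$. If $0\le y\le4\ln\ln p$, then $w\sim4\ln p$, $w/n=O(w^{-2})$ and $\Lambda\sim e^{-y/2}/\sqrt{8\pi}$. By Eq. (10) the difference is then at most

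$$|\mu-\Lambda|+\mu^2/2=O\big(e^{-y/2}(\ln p)^{-2}+e^{-y}\big)=O(e^{-y}).$$

This proves Eq. (9).

For the last assertion take $p=n$ and $y=\kappa\ln\ln p$ with fixed $\kappa>4$. Then $\Lambda\sim e^{-y/2}/\sqrt{8\pi}=o(w^{-2})$, and by Eq. (10) the probability equals $e^{-\Lambda}-(3+o(1))\Lambda/w^2$. Eq. (9) would allow only an error of $O(\Lambda/\sqrt n+\Lambda^2)=o(\Lambda/w^2)$. □

## APPENDIX A: PROOFS

### A.1. Proof of Lemma 3.1

The fourth moment of a standard Gaussian is $3$, so the normalizing constant $\int\phi g$ lies in $[1-3\epsilon,1]$. Hence

$$Q(u)-\epsilon\int_u^\infty v^4\phi(v)\,dv\;\le\;\Pr[U>u]\;\le\;\frac{Q(u)}{1-3\epsilon}\le(1+6\epsilon)Q(u).$$

Integration by parts and Eq. (11) give, for $u\ge1$,

$$\int_u^\infty v^4\phi(v)\,dv=(u^3+3u)\phi(u)+3Q(u)\le(u^4+4u^2+6)Q(u)\le11u^4Q(u).\qquad\square$$

### A.2. Proof of Lemma 3.2

The density of $W$ at $s>0$ is proportional to $s^{n/2-1}e^{-s/2}$. Put $x=v/(3\sqrt m)$ and substitute $s=2m(1+x)^3$. The density of $U$ at $v$ vanishes for $x\le-1$, and for $x>-1$ it is proportional to $(1+x)^{3m}e^{-m(1+x)^3}$. Since $v^2/2=9mx^2/2$, this last expression equals $e^{-m}e^{-v^2/2}g(v)$, where

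$$-\ln g(v)=3m\Big(x-\frac{x^2}2+\frac{x^3}3-\ln(1+x)\Big)=3m\int_0^x\frac{\xi^3}{1+\xi}\,d\xi.$$

Set $g(v)=0$ for $x\le-1$. The integral is nonnegative for either sign of $x$, so $0\le g\le1$.

The bound $g(v)\ge1-v^4/n$ needs checking only when $v^4\le n$. As $m\ge n/3$, we then have $x^4\le1/(9n)$, so $|x|\le1/2$ and the integral is at most $x^4/2$. Therefore

$$g(v)\ge1-\frac{3mx^4}{2}=1-\frac{v^4}{54m}\ge1-\frac{v^4}{n}.\qquad\square$$

### A.3. Proof of Lemma 4.1

Symmetry is inherited from $R_{12}$. For $v>0$ put $x=v^2/(2\nu)$ and substitute $1-r^2=e^{-2x}$, so that $dr/dv=ve^{-2x}/(\nu r)$. The density of $U$ at $v$ is proportional to

$$e^{-(n-1)x}\sqrt{\frac{2x}{1-e^{-2x}}}=e^{-v^2/2}g(v),\qquad g(v)=\sqrt{\frac{x}{\sinh x}}.$$

Comparing power series gives $x\le\sinh x\le xe^{x^2/6}$. Hence $1\ge g(v)\ge1-x^2/12=1-v^4/(48\nu^2)$. □

### A.4. Proof of Proposition 2.1

Any $z$ is the Gaussian threshold for the false alarm rate $1-\Phi(z)^p$. For $z\sim\sqrt{2\ln p}$, Eq. (4) therefore gives

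$$-\ln\Pr[Y_{np}<t_n(z)]=-p\ln\Phi(z)\,\big(1+o(1/\ln p)\big).$$

By Eq. (11), $-\ln\Phi(z)=z^{-1}\phi(z)(1+O(z^{-2}))$, and Eq. (6) follows. Taking logarithms in Eq. (3) and comparing with Eq. (6) gives the stated equivalence. Finally, for fixed $\alpha$,

$$\frac{p\,\phi(z_*)}{z_*}=\lambda\,\frac{\sqrt{2\ln p}}{z_*}=\lambda\left(1+(1+o(1))\frac{\ln\ln p}{4\ln p}\right).$$

Substituting this into Eq. (6) proves Eq. (7). □
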